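# How well can separable support functions approximate a belief function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shafer's canonical decomposition applies only to separable support functions, the Dempster sums of simple support functions. In this paper we determine how far it can be extended by approximation, when the approximation has to remain accurate after combination with any further evidence. We measure accuracy by the largest factor by which a ratio of plausibilities is distorted. For belief functions with $k$ focal elements, the consonant approximation proposed in Cuzzolin's geometric approach has worst-case distortion $k$. We prove that, over all finite frames, the best worst-case distortion attainable by separable support functions is

$$k\exp\big(-2\sqrt{\ln k}+O(\ln\ln k)\big).$$

For Dempster sums of a fixed number $N\ge2$ of identical sources the answer is $k^{1-1/N}$, up to logarithmic factors. The example behind the lower bounds also shows that a single conditioning can force an error arbitrarily close to 1 on every separable approximation.

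**Index Terms**

Theory of evidence, separable support function, canonical decomposition, Dempster's rule, approximation, lower bound.

## I. Introduction

The *theory of evidence*, developed by Shafer [17] from the work of Dempster [6], describes a state of knowledge by a *belief function* (b.f.). The most elementary state is a *simple support function*, which lends some support to one proposition. Pooling such items by Dempster's rule yields the *separable support functions*, and Shafer showed that each of these has a *canonical decomposition* into simple components.

Not every belief function is separable. Smets [18] extended the decomposition to all b.f.s which give positive mass to the whole frame, at the price of components with negative masses. Denoeux [7] built new combination rules on this representation, while Dubois, Faux and Prade [9] examined the meaning of the negative components. One may wonder whether such components could be avoided by accepting an approximation.

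Approximation by smaller classes has a long history. Voorbraak [19] studied probabilities, and Dubois and Prade [10] consonant b.f.s. In his geometric approach, Cuzzolin [4], [5] argued that an approximation should be judged by its behavior under combination with other belief functions. He proposed a consonant approximation on these grounds [4, Section VII-B], and went on to treat the canonical decomposition on a binary frame [4, Section VII-C]. On that frame the separable functions are dense in the belief space.

Consonant b.f.s are separable, but on a frame of size $n$ they have $n-1$ degrees of freedom, against $2^n-2$ for the separable class. A large gain could therefore be expected from using the whole class. We show that in the worst case the gain is small, and we determine it up to logarithmic factors. For $k$ focal elements, the distortion $k$ of the consonant approximation can be divided by about $e^{2\sqrt{\ln k}}$, and by no more. The lower bound uses frames of size $\exp(O(\ln^4k))$.

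Multiplicative approximation of one class of set functions by another has been studied by Goemans *et al.* [11], Badanidiyuru *et al.* [2] and Devanur *et al.* [8]. Klein [14] investigated distances which do not increase under conjunctive combination. We know of no earlier worst-case bound for approximation by separable support functions, other than what their consonant subclass gives.

Some of our tools are borrowed. The integral representations of Section IV are classical in the theory of completely alternating functions and random sets [3], [15]. The spread cells of Section V come from the work of Göös *et al.* on communication complexity [12], [13]. The estimate which accompanies them is a simple form of the robust sunflower arguments of Rossman [16] and Alweiss *et al.* [1].

After fixing notation (Section II), we formulate the problem and state the results (Section III). Section IV constructs the approximations. Section V analyzes a belief function which is far from all Dempster powers, and Section VI derives the lower bounds from that analysis.

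## II. Belief functions and their combination

### A. Masses and plausibilities

*Definition 1:* A *coverage function* on a finite frame $\Theta$ is a set function

$$f(A)=\sum_{B:\,B\cap A\ne\emptyset}m_f(B),$$

where $m_f(B)\ge0$ for every nonempty $B\subseteq\Theta$. If $f(\Theta)=1$, then $f$ is the *plausibility* $pl_b$ of the belief function $b(A)=1-f(\Theta\setminus A)$, and we write $m_b$ for $m_f$.

The sets of positive mass are the *focal elements*, and their union is the *core*. We write $f(x)$ for $f(\{x\})$, and $b_B$ for the b.f. whose only focal element is $B$. Coverage functions are monotone and subadditive, and they form a closed convex cone.

### B. Dempster's rule without normalization

For two coverage functions put

$$(f*g)(A)=\sum_{B,C:\,A\cap B\cap C\neq\emptyset}m_f(B)m_g(C)=\sum_Bm_f(B)\,g(A\cap B).\tag{1}$$

The *Dempster sum* $b\oplus b'$ is the b.f. whose plausibility is proportional to $pl_b*pl_{b'}$, provided that this product is not zero. In particular, $pl_{b\oplus b_B}(A)=pl_b(A\cap B)/pl_b(B)$.

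The product $*$ is bilinear, commutative and associative. Its unit $\mathbf 1=f^{*0}$ equals 1 on all nonempty sets. By (1), for nonempty $A$,

$$f(A)\min_{x\in A}g(x)\le(f*g)(A)\le f(A)g(A).\tag{2}$$

*Lemma 1:* If $f\le f'$ and $g\le g'$ on all subsets of $A$, then $f*g\le f'*g'$ on all subsets of $A$.

*Proof:* By (1), $f*g\le f*g'=g'*f\le g'*f'$ on those subsets. ■

We will often compare with the functions

$$\tau_p(A)=1-(1-p)^{|A|},\qquad 0<p\le1.$$

This is the probability that $A$ meets a random set containing each point independently with probability $p$. Hence $\tau_p$ is a coverage function, $\tau_1=\mathbf 1$, and $\tau_p*\tau_{p'}=\tau_{pp'}$.

### C. Separable support functions

*Definition 2:* The *simple support function* with focus $B$ and degree $\sigma\in[0,1]$ is $\sigma b_B+(1-\sigma)b_\Theta$. A *separable support function* is a Dempster sum of finitely many simple support functions. An *$N$-th power* is a Dempster sum of $N$ copies of one b.f.

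A simple support function of degree $\sigma$ is the $N$-th power of the one with the same focus and degree $1-(1-\sigma)^{1/N}$. Therefore a separable support function is an $N$-th power for every $N$.

For a coverage function $\psi$ define $\mathrm{Exp}(\psi)=\sum_{i\ge0}\psi^{*i}/i!$. This map turns sums into $*$-products, and

$$\mathrm{Exp}(w\,pl_{b_B})=\mathbf 1+(e^w-1)\,pl_{b_B}.$$

So $\mathrm{Exp}(\psi)$ is proportional to the plausibility of a separable support function, whose component with focus $B$ has degree $1-e^{-m_\psi(B)}$.

## III. The separable approximation problem

### A. Distortion

The criterion of [4, Section VII-A] requires that an approximation $s$ of $b$ give similar results whenever both are combined with another b.f. $b'$. There it is formalized by an integral over $b'$. Here we require similarity for every $b'$.

*Definition 3:* The *distortion* between two b.f.s with the same core is

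$$\Delta(b,s)=\max_A\frac{pl_b(A)}{pl_s(A)}\cdot\max_A\frac{pl_s(A)}{pl_b(A)},$$

where $A$ ranges over the events meeting the core. If the cores differ, $\Delta(b,s)=\infty$.

Thus $\Delta(b,s)\le D$ exactly when some multiple of $pl_s$ lies between $pl_b/D$ and $pl_b$. By Lemma 1,

$$\Delta(b\oplus b',s\oplus b')\le\Delta(b,s),$$

with equality for $b'=b_\Theta$. The distortion is therefore the least factor within which $s$ reproduces all plausibility ratios of $b$, whatever evidence arrives later.

Let $b$ have at most $k$ focal elements. The consonant approximation $c$ of [4, Eq. (33)] has plausibility proportional to $\max_{x\in A}pl_b(x)$. The heaviest focal element meeting $A$ has mass at least $pl_b(A)/k$, so

$$\Delta(b,c)=\max_A\frac{pl_b(A)}{\max_{x\in A}pl_b(x)}\le k.\tag{3}$$

Equality holds for the uniform probability on $k$ points. Probabilistic approximations admit no bound in terms of $k$, since $b_\Theta$ has distortion at least $|\Theta|$ from every probability.

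### B. Binary and ternary frames

On a binary frame every b.f. with $m_b(\Theta)>0$ is separable, so distortions arbitrarily close to 1 are always available.

An obstruction appears on $\{x,y,z\}$. Let $Q(A)=\sum_{B\supseteq A}m(B)$ be the commonality function. Every simple support function satisfies

$$Q(\{x,y,z\})\,Q(\{y\})\ge Q(\{x,y\})\,Q(\{y,z\}).$$

Dempster's rule multiplies commonalities up to a constant, so this inequality holds for all separable functions and their limits. It fails for $m(\{x,y\})=m(\{y,z\})=1/2$. Our question is how large such a failure can become.

### C. Statement of the results

Define

$$D(k)=\sup_b\ \inf_{s\text{ separable}}\Delta(b,s),$$

where $b$ ranges over the b.f.s with at most $k$ focal elements on arbitrary finite frames. The number, foci and degrees of the components of $s$ are unrestricted. Define $D_N(k)$ in the same way, with $s$ ranging over the $N$-th powers.

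*Theorem 1:* There are constants $c_1,c_2>0$ such that, for all $k\ge2$,

$$\frac{c_1}{(\ln k)^{11}}\le\frac{D(k)}{k\,e^{-2\sqrt{\ln k}}}\le c_2(\ln k)^{3/2}.$$

*Theorem 2:* For each $N\ge2$ there is a constant $c(N)>0$ such that, for all $k\ge2$,

$$\frac{c(N)}{(\ln k)^{N+9}}\le\frac{D_N(k)}{k^{1-1/N}}\le1+\ln k.$$

A large distortion might conceivably affect only very small plausibilities. The third result concerns absolute errors at the points $b\oplus b_B$, which generate the conditional subspace of $b$ [4, Corollary 5].

*Theorem 3:* For every $\eta\in(0,1)$ there is a b.f. $b$ on a finite frame with the following property. For every separable support function $s$ on that frame there are events $A,B$ such that $b\oplus b_B$ and $s\oplus b_B$ both exist and

$$\big|(b\oplus b_B)(A)-(s\oplus b_B)(A)\big|>1-\eta.$$

## IV. Constructing the approximations

Let $b$ have at most $k$ focal elements. We may assume that its core $\mathcal C$ is $\Theta$. Otherwise we work on the frame $\mathcal C$, and add the simple component $b_{\mathcal C}$ to the separable approximation.

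### A. The logarithm of a plausibility function

For $t>0$, select each focal element $F$ independently with probability $1-e^{-tm_b(F)}$. Let $R_t$ be the union of the selected sets. Then

$$\Pr[R_t\cap A\ne\emptyset]=1-e^{-t\,pl_b(A)}.\tag{4}$$

For $\emptyset\ne B\subsetneq\Theta$ define

$$w(B)=\int_0^\infty\Pr[R_t=B]\,\frac{dt}{t}\ge0.$$

The integral converges, because the probability is at most $t$ and decays exponentially as $t\to\infty$. For nonempty $A$, Frullani's integral gives

$$\sum_{B:\,B\cap A=\emptyset}w(B)=\int_0^\infty\big(e^{-t\,pl_b(A)}-e^{-t}\big)\frac{dt}{t}=-\ln pl_b(A).$$

Put $W=\sum_Bw(B)$. The coverage function $\psi$ with masses $w$ is then

$$\psi(A)=W+\ln pl_b(A),\qquad A\neq\emptyset.\tag{5}$$

*Definition 4:* We denote by $b^\sharp$ the separable support function whose plausibility is proportional to $f^\sharp=e^{-W}\mathrm{Exp}(\psi)$.

*Proposition 1:* We have $f^\sharp\le pl_b$, with equality on singletons.

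*Proof:* By (2), $\psi^{*i}(A)\le\psi(A)^i$ for nonempty $A$, with equality on singletons. Sum the exponential series and use (5). ■

It follows that $b^\sharp$ and $b$ give the same result when combined with any probability. By (3) and the monotonicity of $f^\sharp$, we also have $\Delta(b,b^\sharp)\le\Delta(b,c)$.

*1) Example: binary frame:* On $\{x,y\}$ we get $w(\{x\})=-\ln pl_b(y)$, so the components of $b^\sharp$ have degrees $m_b(x)$ and $m_b(y)$. They are the orthogonal projections of $b$ onto the axes of the belief triangle, whereas the canonical components in [4] are central projections. In particular $b^\sharp$ need not equal $b$ when $b$ is separable. Its merit lies in its worst-case behavior.

### B. The upper bounds

Write $H_j=1+\frac12+\dots+\frac1j\le1+\ln j$.

*Lemma 2:* For every nonempty $A$ there are a set $A'\subseteq A$ of size $j\le k$ and a number $\mu\in(0,1]$ such that

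$$pl_b(A)\le H_k\,j\mu,\qquad pl_b(Y)\ge\mu|Y|\quad\text{for all }Y\subseteq A'.$$

*Proof:* Give the mass of each focal element meeting $A$ to one of its points in $A$. At most $k$ points receive positive amounts $\mu_1\ge\mu_2\ge\cdots$, and these sum to $pl_b(A)$. Hence $\mu_j\ge pl_b(A)/(jH_k)$ for some $j$. Take the first $j$ points and $\mu=\mu_j$. ■

*Proposition 2:* We have $\Delta(b,b^\sharp)\le60\,(1+\ln k)\big(1+2\sqrt{\ln k}\big)\,k\,e^{-2\sqrt{\ln k}}$.

*Proof:* Fix a nonempty $A$, and take $A',j,\mu$ from Lemma 2. The coverage function $h=\int_0^1\tau_p\,dp/p$ satisfies $h(Y)=H_{|Y|}$. By (5), on the subsets of $A'$,

$$\psi+(1-\ln\mu)\mathbf 1\ge h+W\mathbf 1.$$

Applying Lemma 1 to each term of the exponential series, we obtain

$$f^\sharp(A)\ge f^\sharp(A')\ge\frac\mu e\,\mathrm{Exp}(h)(A').$$

Now

$$h^{*i}(A')=\int_{(0,1]^i}\tau_{p_1\cdots p_i}(A')\,\frac{dp_1}{p_1}\cdots\frac{dp_i}{p_i}\ge\frac12\,\frac{(\ln j)^i}{i!}.$$

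Indeed, the region $p_1\cdots p_i\ge1/j$ has measure $(\ln j)^i/i!$, and the integrand is at least $1-1/e$ there.

Put $y=\sqrt{\ln j}$. A Poisson variable of mean $y$ is at most $2y$ with probability at least $1/2$. By the Cauchy–Schwarz inequality,

$$\mathrm{Exp}(h)(A')\ge\frac12\sum_{i\le2y}\Big(\frac{y^i}{i!}\Big)^2\ge\frac{e^{2y}}{8(1+2y)}.$$

Therefore

$$\frac{pl_b(A)}{f^\sharp(A)}\le8e\,H_k\big(1+2\sqrt{\ln k}\big)\,e^{y^2-2y}.$$

The function $y^2-2y$ is convex, vanishes at 0 and is never below $-1$. On $[0,\sqrt{\ln k}]$ it thus exceeds its value at the right endpoint by at most 1. Since $8e^2<60$, Proposition 1 completes the proof. ■

This is the upper bound of Theorem 1. That of Theorem 2 is simpler.

*Proposition 3:* For $N\ge2$ there is an $N$-th power $s$ with $\Delta(b,s)\le H_k\,k^{1-1/N}$.

*Proof:* The pointwise root $g=pl_b^{1/N}$ is a positive multiple of

$$\int_0^\infty\big(1-e^{-t\,pl_b}\big)\,t^{-1-1/N}dt,$$

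so it is a coverage function by (4). By (2), $g^{*N}\le pl_b$. With $A',j,\mu$ as in Lemma 2, inequality (2) also gives

$$g^{*N}(A)\ge g^{*N}(A')\ge g(A')\min_{x\in A'}g(x)^{N-1}\ge\mu j^{1/N}\ge\frac{pl_b(A)}{H_k\,k^{1-1/N}}.$$

Take $s$ with plausibility proportional to $g^{*N}$. ■

## V. A belief function far from all powers

### A. The example

Fix an integer $L\ge30$, write $[q]=\{1,\dots,q\}$, and let

$$q=2^L,\qquad r=5L^3,\qquad\Theta=[q]^r.$$

Let $b^{(L)}$ give equal mass to the $rq$ events $\{x:x_i=a\}$. Its plausibility is proportional to

$$f(A)=\sum_{i=1}^r\big|\{x_i:x\in A\}\big|.$$

Throughout this section $2\le N\le L$, and $g$ is a coverage function such that

$$g^{*N}\le f,\qquad g^{*N}(x)\ge1/q\quad\text{for all }x\in\Theta.\tag{6}$$

We are going to find an event on which $f$ is large and $g^{*N}$ is small.

The idea is as follows. A product set with short sides has a small value of $f$. If $g$ were large on the small subsets of every dense set, each of the $N$ factors could exploit different coordinates of such a product, and $g^{*N}$ would exceed $f$ there. So there must be a dense set on which $g(Y)$ is not much larger than $|Y|^{1/N}$.

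Put $\delta=q^{-4}$. By (2), $g(x)^N=g^{*N}(x)\ge1/q$, and so $g(\Theta)\le q\,g^{*N}(\Theta)\le rq^2$. Since $N^2r\le5L^5\le q$, it follows that

$$t\,\delta\,g(\Theta)\le1/N\qquad\text{for }t\le Nq.\tag{7}$$

### B. Cells and random boxes

*Definition 5:* A *cell* is a pair $(I,X)$, where $I\subseteq[r]$ and $X$ is a nonempty set of points of $\Theta$ which agree on the coordinates in $I$. Its *score* is

$$\kappa(I,X)=\frac{|X|}{q^r}\Big(\frac q2\Big)^{|I|}.$$

A *subcell* of $(I,X)$ is a cell $(I',X')$ with $I'\supseteq I$ and $X'\subseteq X$. The cell $(I,X)$ is *spread* if, for all $J\subseteq[r]\setminus I$ and $a\in[q]^J$,

$$|\{x\in X:x_J=a\}|\le(2/q)^{|J|}\,|X|.$$

*Lemma 3:* Let $(I,X)$ be a cell of score $\kappa$.

1. It has a spread subcell of score at least $\kappa$.
2. For any event $B$, all but at most $\delta|X|$ points of $X\cap B$ belong to spread subcells $(I',X')$ with $X'\subseteq X\cap B$ and score at least $\delta\kappa$.

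*Proof:* A subcell of maximal score is spread, since fixing the coordinates of a violated condition would increase its score. This proves the first claim. For the second, let $R$ be the set of exceptional points. If $|R|>\delta|X|$, the first claim applied to $(I,R)$ places a point of $R$ in a subcell of the required kind, a contradiction. ■

For $x\in\Theta$ let $\hat x=\{(i,x_i):i\in[r]\}$. For $V\subseteq[r]\times[q]$ define

$$\mathrm{Box}(V)=\{x:\hat x\subseteq V\},\qquad\text{so that}\qquad f(\mathrm{Box}(V))\le|V|.$$

The *stem* of a cell $(I,X)$ is $S=\{(i,x_i):i\in I\}$, for any $x\in X$.

For $t\ge1$, a *$t$-sample* is a random set $U\subseteq[r]\times[q]$ containing each pair independently with probability $p=\min(1,4rt/q)$. Its expected size is at most $4r^2t$. Finally, let $\phi(u)=u/(1+u)$, which is increasing and 1-Lipschitz for $u\ge0$.

*Lemma 4:* Let $(I,X)$ be a spread cell with stem $S$, let $X'\subseteq X$, and let $U$ be a $t$-sample. Then

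$$\Pr\big[X'\cap\mathrm{Box}(S\cup U)\ne\emptyset\big]\ge\phi\big(t|X'|/|X|\big).$$

*Proof:* Put $\rho=|X'|/|X|$. We may assume $\rho>0$ and $p<1$. The random variable

$$Z=\frac{|X'\cap\mathrm{Box}(S\cup U)|}{|X|\,p^{\,r-|I|}}$$

has mean $\rho$. Let $E(x,y)$ be the set of coordinates outside $I$ at which $x$ and $y$ agree. Then

$$\mathbb EZ^2=\frac1{|X|^2}\sum_{x,y\in X'}p^{-|E(x,y)|}\le\rho^2+\frac1{|X|^2}\sum_{x,y\in X'}\ \sum_{\emptyset\ne J\subseteq E(x,y)}p^{-|J|}.$$

For fixed $x$ and $J$, at most $(2/q)^{|J|}|X|$ points $y$ contribute. As $2/(pq)=1/(2rt)$,

$$\mathbb EZ^2\le\rho^2+\rho\Big(\big(1+\tfrac1{2rt}\big)^r-1\Big)\le\rho^2+\rho/t.$$

Hence $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\phi(t\rho)$. ■

### C. A dense set on which the root is small

For nonempty $X$ define

$$G_t(X)=\sum_Bm_g(B)\,\phi\big(t|X\cap B|/|X|\big).$$

This is a smoothed version of the value of $g$ on $t$ random points of $X$.

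*Lemma 5:* Let $1\le t\le Nq$ and $\Gamma=(20Nr^2t)^{1/N}$. Every cell of score $\kappa_0$ has a subcell $(I,X)$ of score at least $\delta^N\kappa_0$ with $G_t(X)\le\Gamma+1/N$.

*Proof:* Suppose not. Let $U_0,\dots,U_N$ be independent $t$-samples, and put $V_j=U_0\cup\dots\cup U_j$. We claim that, for $0\le j\le N$, every spread subcell $(I,X)$ with stem $S$ and score at least $\delta^{N-j}\kappa_0$ satisfies

$$\mathbb E\;g^{*j}\big(X\cap\mathrm{Box}(S\cup V_j)\big)\ge\tfrac12\Gamma^j.\tag{8}$$

For $j=0$ this follows from Lemma 4, since $\phi(t)\ge1/2$. For $j\ge1$, the left side of (8) equals

$$\sum_Bm_g(B)\;\mathbb E\;g^{*(j-1)}\big(X\cap B\cap\mathrm{Box}(S\cup V_j)\big).\tag{9}$$

Fix $B$, and let $X_B\subseteq X\cap B$ be the set of points covered by the subcells in the second part of Lemma 3. By Lemma 4, $\mathrm{Box}(S\cup U_j)$ contains a point $x\in X_B$ with probability at least

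$$\phi\big(t|X_B|/|X|\big)\ge\phi\big(t|X\cap B|/|X|\big)-t\delta.$$

Condition on a value of $U_j$ for which this happens. The point $x$ lies in a spread subcell $(I',X')$ with $X'\subseteq X\cap B$ and score at least $\delta^{N-j+1}\kappa_0$. The stem $S'$ of this subcell satisfies $S'\subseteq\hat x\subseteq S\cup U_j$. Consequently

$$X\cap B\cap\mathrm{Box}(S\cup V_j)\supseteq X'\cap\mathrm{Box}(S'\cup V_{j-1}).$$

Since $V_{j-1}$ is independent of $U_j$, the induction hypothesis bounds the conditional expectation in (9) below by $\frac12\Gamma^{j-1}$. Summing over $B$, we find that (9) is at least

$$\big(G_t(X)-t\delta g(\Theta)\big)\cdot\tfrac12\Gamma^{j-1}\ge\tfrac12\Gamma^j,$$

by our supposition and (7). This proves (8).

By Lemma 3 there is a spread subcell of score at least $\kappa_0$. Applying (8) to it with $j=N$, and using $g^{*N}\le f$, we get

$$10Nr^2t=\tfrac12\Gamma^N\le\mathbb E|S\cup V_N|\le r+4(N+1)r^2t\le9Nr^2t,$$

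a contradiction. ■

The next lemma turns this bound on an average into a bound on all small sets.

*Lemma 6:* Let $\ell\ge1$ and $t=2N\ell$. Every nonempty $X$ has a subset $X'$ with $|X'|\ge|X|/2$ such that

$$g(Y)\le(1+1/N)\,G_t(X)\qquad\text{for all }Y\subseteq X'\text{ with }|Y|\le\ell.$$

*Proof:* Take a maximal family $Y_1,\dots,Y_d$ of disjoint subsets of $X$, each of size at most $\ell$, which violate the inequality. If they cover at most half of $X$, let $X'$ be the rest.

Otherwise $d>|X|/(2\ell)$. Let $\theta_B$ be the fraction of the sets $Y_i$ which meet $B$. Then $|X\cap B|\ge\theta_Bd$, so

$$\phi\big(t|X\cap B|/|X|\big)\ge\phi(N\theta_B)\ge\frac N{N+1}\,\theta_B.$$

Summing against $m_g$ gives

$$G_t(X)\ge\frac N{N+1}\cdot\frac1d\sum_{i=1}^dg(Y_i)>G_t(X),$$

which is impossible. ■

*Proposition 4:* Under (6) there is an event $A$ with $|A|=q/4$ and $f(A)\ge q/4$ such that

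$$g(Y)\le\big(600N^2r^2\,|Y|\big)^{1/N}\qquad\text{for all }Y\subseteq A.\tag{10}$$

*Proof:* Start from the cell $(\emptyset,\Theta)$, of score 1. For $\ell=1,2,4,\dots,q/2$ in turn, apply Lemma 5 with $t=2N\ell$ to the current cell, and then shrink the resulting set by Lemma 6.

Each round retains at least a fraction $\delta^N/2$ of the score. After the round for $\ell$, every subset $Y$ of the current set with $|Y|\le\ell$ satisfies $g(Y)\le(1+1/N)^2\,\Gamma$, and hence

$$g(Y)^N\le40e^2N^2r^2\ell\le300N^2r^2\ell.\tag{11}$$

Later rounds preserve this property, as they only remove points.

After all $L$ rounds, the cell $(I,X)$ has score at least

$$(\delta^N/2)^L\ge2^{-4L^3-L}>2^{-r}.$$

If every coordinate took at most $q/4$ values on $X$, we would have $|X|\le(q/4)^{r-|I|}$. The score would then be at most $4^{-(r-|I|)}2^{-|I|}\le2^{-r}$.

So some coordinate takes more than $q/4$ values. Let $A$ consist of $q/4$ points of $X$ with distinct values in that coordinate. For nonempty $Y\subseteq A$, apply (11) with the power of two satisfying $|Y|\le\ell<2|Y|$. ■

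### D. From the root to the power

*Proposition 5:* For every $\lambda\in(0,1/2]$, the event of Proposition 4 satisfies

$$g^{*N}(A)\le600N^2r^2\;q^{1/N+\lambda}\Big(1+\frac1{N\lambda}\Big)^N.\tag{12}$$

*Proof:* Put $\alpha=1/N$. Let $\nu$ be the measure on $(0,1]$ consisting of a unit atom at 1 and the density $\alpha p^{-1-\alpha}$. Consider the coverage function $h_\alpha=\int\tau_p\,d\nu(p)$.

For nonempty $Y$, let $M$ be the minimum of $|Y|$ independent uniform variables on $[0,1]$. Then $\tau_p(Y)=\Pr[M\le p]$. Fubini's theorem and Jensen's inequality give

$$h_\alpha(Y)=\mathbb E\,M^{-\alpha}\ge(\mathbb EM)^{-\alpha}=(|Y|+1)^\alpha.$$

By (10) and Lemma 1, $g^{*N}(A)\le600N^2r^2\,h_\alpha^{*N}(A)$.

Put $\beta=\alpha+\lambda\le1$. Since $\tau_p(A)\le\min(1,pq)\le(pq)^\beta$,

$$h_\alpha^{*N}(A)=\int\tau_{p_1\cdots p_N}(A)\,d\nu^{\otimes N}\le q^\beta\Big(\int p^\beta\,d\nu\Big)^N=q^\beta\Big(1+\frac\alpha\lambda\Big)^N.\qquad■$$

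For $N=L$ and $\lambda=1/\sqrt{\ln q}$ we have $q^{1/N}=2$, and (12) gives

$$g^{*L}(A)\le30000\,L^8\,e^{2\sqrt{\ln q}}.\tag{13}$$

## VI. The limits of separable approximation

### A. Lower bounds on the distortion

*Proof of Theorems 1 and 2:* The upper bounds are Propositions 2 and 3. Distortions are at least 1, so it suffices to prove the lower bounds for large $k$.

Take the largest $L$ with $5L^32^L\le k$. Then $b^{(L)}$ has at most $k$ focal elements, and

$$\frac k{15L^3}\le q\le k,\qquad L\le\log_2k.\tag{14}$$

Let $s$ be an $N$-th power, with $2\le N\le L$, and put $\Delta=\Delta(b^{(L)},s)$. If $\Delta>q$, both lower bounds follow from (14).

Otherwise, rescaling the plausibility of a root of $s$ yields a coverage function $g$ with $f/\Delta\le g^{*N}\le f$. As $f(x)=r$, condition (6) holds. The event $A$ of Proposition 4 then gives

$$\Delta\ge\frac{f(A)}{g^{*N}(A)}\ge\frac q{4\,g^{*N}(A)}.$$

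If $s$ is separable we may take $N=L$. By (13),

$$\Delta\ge\frac{q\,e^{-2\sqrt{\ln q}}}{120000\,L^8},$$

and (14) yields Theorem 1.

For fixed $N$, take $\lambda=1/L$ in (12). Then $g^{*N}(A)=O(L^{N+6}q^{1/N})$, with a constant depending only on $N$, and (14) yields Theorem 2. ■

### B. Absolute errors after conditioning

*Proof of Theorem 3:* Put $\varepsilon=\eta/2$ and take $b=b^{(L)}$, with $L$ large in terms of $\varepsilon$. Suppose that, for some separable $s$, all the differences in the statement are at most $1-2\varepsilon$. Passing to complements, the same holds for the conditional plausibilities. Thus, for nonempty $A\subseteq B$,

$$f(A)\ge(1-\varepsilon)f(B)\ \Longrightarrow\ pl_s(A)\ge\varepsilon\,pl_s(B),\tag{15}$$

$$f(A)\le\varepsilon f(B)\ \Longrightarrow\ pl_s(A)\le(1-\varepsilon)\,pl_s(B).\tag{16}$$

Both implications are trivial when $pl_s(B)=0$.

We first verify (6). Let $\zeta=\max_xpl_s(x)>0$. If $x$ and $y$ differ in at most $\varepsilon r$ coordinates, then (15) with $A=\{x\}$ and $B=\{x,y\}$ gives $pl_s(x)\ge\varepsilon\,pl_s(y)$. Once $r\ge2/\varepsilon$, any two points are joined by at most $\lceil2/\varepsilon\rceil$ such steps. Hence $pl_s(x)\ge\varepsilon^{\lceil2/\varepsilon\rceil}\zeta$ for all $x$.

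Every nonempty $B$ has a subset $A$ with $f(A)=f(B)$ and $|A|\le f(B)$: choose one point of $B$ in each focal element that meets $B$. By (15) and subadditivity, $pl_s(B)\le\zeta f(B)/\varepsilon$.

Since $s$ is an $L$-th power, we can write $\varepsilon\,pl_s/\zeta=g^{*L}$. We have shown that

$$g^{*L}\le f,\qquad g^{*L}(x)\ge\gamma:=\varepsilon^{1+\lceil2/\varepsilon\rceil}.$$

For large $L$ condition (6) holds, so there is an event $A$ with $f(A)\ge q/4$ which satisfies (13).

Now remove the points of $A$ one at a time. While the set remains nonempty, each removal divides $f$ by at most 2, and $f$ equals $r$ on a singleton. We can therefore select a chain $A=A_0\supset A_1\supset\dots\supset A_d\ne\emptyset$ with

$$\tfrac\varepsilon2f(A_i)\le f(A_{i+1})\le\varepsilon f(A_i),\qquad f(A_d)<r/\varepsilon.$$

These inequalities imply $(2/\varepsilon)^d\ge\varepsilon q/(4r)$. By (16),

$$g^{*L}(A)\ge\gamma\,(1-\varepsilon)^{-d}.$$

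For large $L$ the right side is at least $q^a$, where $a>0$ depends only on $\varepsilon$. This contradicts (13), whose right side is $q^{o(1)}$. ■

## VII. Conclusions and perspectives

We have determined, up to logarithmic factors, the worst-case cost of replacing a belief function with $k$ focal elements by a separable one. An explicit transform, obtained from the logarithm of the plausibility function, improves the guarantee of the consonant approximation by about $e^{2\sqrt{\ln k}}$. No choice of simple components does substantially better. The components with negative masses in Smets' decomposition thus cannot in general be avoided, even for a very coarse approximation which is to survive combination. Requiring just a square root under Dempster's rule already costs about $\sqrt k$.

The bounds are asymptotic, and we have not optimized their constants or logarithmic factors. Two further questions remain open. Our example has $2^{5L^4}$ points, and the growth of the optimal distortion as a function of $|\Theta|$ is not determined here. Our lower bounds also concern the worst further evidence, and leave open how well separable functions perform under the averaged criterion of [4].
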